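# The Optimal Error Exponent for Community Detection from a Budget of Adjacency Columns

Claude

*Autonomous unpublished manuscript*

## Abstract

Column subsampling makes spectral clustering of large networks affordable. For a stochastic block model with $p$ nodes and sparsity $\rho$, Qing's subsampled Davis–Kahan bound gives misclustering rate $O(\log p/(\alpha\rho p))$ from a fraction $\alpha$ of the columns. We determine how far this can be improved by any method that reads as many columns, even if it chooses them adaptively. Our main result is a lower bound $\exp\{-(\mathcal E+o(1))\alpha\rho p\}$ with an explicit exponent $\mathcal E$. A three-round algorithm matches it without knowing the edge probabilities, except at finitely many limiting values of $\alpha$. As the budget grows, $\mathcal E$ passes from a Chernoff information, through a Hoeffding exponent, to a Kullback–Leibler divergence. For $d$ equally likely communities with edge probabilities $a\log p/p$ and $b\log p/p$, the exact recovery threshold is
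$$\min\{\alpha(a-b)\log(a/b),\ (\sqrt a-\sqrt b)^2\}=d,$$
compared with $\alpha(\sqrt a-\sqrt b)^2=d$ under Bernoulli sampling. A quarter of the columns therefore reaches the full-matrix threshold, and no smaller fraction does so for all $a,b$.

## 1. Introduction

The accuracy of community detection in the stochastic block model (SBM) is well understood when the whole adjacency matrix is available. The exact recovery threshold was found in [1, 2]. The optimal misclustering rate decays exponentially, with a Chernoff-type exponent [3, 4], and likelihood refinement of a spectral estimate attains it [5].

For a large network one may prefer to read only $n=\alpha p$ columns. Spectral clustering of such a submatrix was studied in [7]. Qing [6] proved a Davis–Kahan bound for Bernoulli column sampling and deduced the misclustering rate $O(\log p/N)$, where $N=\alpha\rho p$, provided $N\gtrsim\log p$. For uniformly sampled columns in the planted partition model, Yun, Lelarge and Proutière [8] had shown that $N\to\infty$ is necessary and sufficient for vanishing error. They also gave an exponential error bound with an unspecified constant. These results leave open the best accuracy that $n$ columns can give.

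Adaptive sampling has been studied for several kinds of query. Yun and Proutière [9, 10] treat queries of single node pairs, where a pilot estimate followed by an optimized allocation is optimal. Chernoff information guides pair sampling in [11], and the labels of low-margin nodes are queried in [12]. The closest work is by Basu, Mukherjee, Oettershagen and Thejaswi [13], whose noisy neighborhood oracle includes column reading as its noiseless case. For two symmetric communities of logarithmic degree, they show that exact recovery from the oracle alone needs $\Omega(p)$ queries. They also give a noisy example in which re-querying uncertain nodes beats uniform querying. They do not determine the adaptive threshold.

We determine the optimal exponent for noiseless columns in the general SBM, from slowly diverging degrees to dense graphs. The answer reflects the symmetry of the matrix. A column gives one observation about every other node, and it also reveals the entire row of its own node. An algorithm can therefore choose which communities to sample, and it can postpone the decision on a fraction of order $\alpha$ of the nodes and read those nodes instead. The lower bound shows that adaptivity offers nothing further.

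Several tools are classical: the trade-off between errors and postponed decisions [14, 15], the tilting bound of [16], and the reward-stack representation of bandit problems [17]. Our algorithm borrows refinement from [2, 5], pilot-based allocation from [10], and the targeting of uncertain nodes from [12, 13]. The contribution is the exponent itself, with a high-probability converse for all adaptive algorithms and a matching procedure.

Section 2 defines the model and the exponent, and Section 3 states the main results. Section 4 gives the algorithm and the recovery thresholds, which Section 5 evaluates. Section 6 concludes, and the Appendix contains the proofs.

## 2. Problem Formulation

Fix $d\ge2$, a probability vector $\nu\in\mathbb R^d$ with positive entries, and an invertible symmetric matrix $B_0=(b_{kl})$ with positive entries. Put $\bar b=\max b_{kl}$. The labels $g_1,\dots,g_p$ are independent with law $\nu$. Given the labels, the symmetric adjacency matrix $A$ has zero diagonal and independent entries $A_{uv}\sim\mathrm{Bernoulli}(\rho b_{g_ug_v})$ for $u<v$. The loss is
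$$\mathrm{Err}=\frac1p\min_\pi\sum_{v=1}^p\mathbf 1\{\hat g_v\ne\pi(g_v)\},$$
where $\pi$ ranges over permutations of $[d]$.

A *column algorithm* with budget $n=\alpha p$ reads at most $n$ columns of $A$ and outputs $\hat g$. Each choice may depend on earlier columns and on a random seed. A node is *read* if its column is. An *$r$-round* algorithm requests its columns in $r$ batches. Bernoulli sampling uses one round and, with high probability, $(1+o(1))n$ columns. The *composition* of a set of nodes is its vector $m$ of label counts, and $|m|=\sum_jm_j$.

Throughout, $p\to\infty$ and
$$N:=\rho n\to\infty,\qquad \rho\to\rho_0<1/\bar b,\qquad \alpha\to\alpha_0<1,\qquad \frac{\log(1/\alpha)}N\to\beta\in[0,\infty].\tag{1}$$
Note that $\alpha_0>0$ forces $\beta=0$. "With high probability" (w.h.p.) means with probability tending to one.

For $t\in[0,1]$ let
$$\psi_\rho(t;x,y)=-\frac1\rho\log\{\rho x^{1-t}y^t+(1-\rho x)^{1-t}(1-\rho y)^t\}.$$
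This extends smoothly to $\psi_0(t;x,y)=(1-t)x+ty-x^{1-t}y^t$. It vanishes at $t=0$ and $t=1$, and is strictly concave in $t$ when $x\neq y$. For $w\in\mathbb R_+^d$ and $\tau\ge0$ define
$$\Psi^w_{kl}(t)=\sum_jw_j\psi_{\rho_0}(t;b_{kj},b_{lj}),\qquad R^w_{kl}(\tau)=\max_{0\le t\le1}\{\Psi^w_{kl}(t)-t\tau\},$$
$$C(w)=\min_{k\ne l}R^w_{kl}(0),\qquad K^w_{kl}=(\Psi^w_{kl})'(0)=\sup_{0<t\le1}\frac{\Psi^w_{kl}(t)}t.$$
Thus $C(w)$ is a Chernoff information and $K^w_{kl}$ is a Kullback–Leibler divergence. With $\Delta$ the probability simplex, put
$$C^*=\max_{w\in\Delta}C(w),\qquad T(\beta)=\sup_{w\in\Delta}\min_{k\ne l}\sup_{0<t\le1}\frac{\Psi^w_{kl}(t)-\beta}t,$$
$$K^*(\alpha_0)=\sup_{w\in\Delta,\ \alpha_0w\le\nu}\ \ \min_{k:\,\alpha_0w_k<\nu_k}\ \min_{l\ne k}K^w_{kl}.$$
The rows of $B_0$ are distinct, so $C(\nu)>0$ and $K^*(\alpha_0)>0$. The definitions also give $T(0)=K^*(0)$, $T(C^*)=0$, and $T(\beta)>0$ for $\beta<C^*$. Our exponent is
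$$\mathcal E=\begin{cases}C^*,&\beta>C^*,\\ \beta+T(\beta),&0<\beta\le C^*,\\ \min\{K^*(\alpha_0),\ C(\nu)/\alpha_0\},&\beta=0,\end{cases}\tag{2}$$
where $C(\nu)/0=\infty$.

**Table 1.** Main notation.

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $n=\alpha p$ | Column budget | $N=\rho n$ | Scale of the exponent |
| $\nu$ | Community proportions | $w$ | Proportions among read nodes |
| $\beta$ | Limit of $\log(1/\alpha)/N$ | $\tau$ | Likelihood margin divided by $N$ |

## 3. Main Results

### 3.1 Preliminary Lemmas

The first two lemmas serve the lower bound. Let $f_k^m$ be the law of an array of independent Bernoulli variables, of which $m_j$ have mean $\rho b_{kj}$ for each $j$. It describes the edges from a node of label $k$ to a set of composition $m$. The following is a form of the bound in [16].

**Lemma 3.1.** *Suppose only that $N\to\infty$ and $\rho\to\rho_0<1/\bar b$. Uniformly in $|m|\le n$ and $\tau\ge0$,*
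$$\sum_y\min\{e^{-\tau N}f_k^m(y),f_l^m(y)\}\ge\exp\{-N(\tau+R_{kl}^{m/n}(\tau)+o(1))\}.$$
*Moreover, $N^{-1}\log(f_k^m/f_l^m)-K_{kl}^{m/n}\to0$ in probability under $f_k^m$.*

Write $\bar f^m=\sum_k\nu_kf^m_k$, and let $e^m=1-\max_k\nu_kf_k^m/\bar f^m$ be the posterior error. For $k\ne l$ we have $e^m\bar f^m\ge\nu_{\min}\min\{f^m_k,f^m_l\}$. Hence, for $Y\sim\bar f^m$ and $0<\theta\le1$,
$$\mathbb E\min\{e^m(Y),\theta\}\ge\nu_{\min}\sum_y\min\{\theta f_k^m(y),f_l^m(y)\}.\tag{3}$$

The next lemma shows that an algorithm influences the data of an unread node only through the composition of the read set.

**Lemma 3.2.** *Let $(g_v,Y_v)$, $v\in[p]$, be i.i.d., where $g_v\sim\nu$ and, given $g_v$, the array $Y_v=(Y_{v,j,i})_{j\le d,\,i\le n}$ has independent $\mathrm{Bernoulli}(\rho b_{g_vj})$ entries. Put $Y_v(m)=(Y_{v,j,i})_{j\le d,\,i\le m_j}$. Any column algorithm can be realized so that, if its read set $S$ has composition $m$, the edges from each $v\notin S$ to $S$ are $Y_v(m)$. For every $x>0$,*
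$$\mathbb P\Big(p\,\mathrm{Err}<x/2,\ \sum_{v\notin S}e^m(Y_v(m))\ge x\Big)\le d!\,e^{-x/8}.$$

The other two lemmas serve the upper bound. The first supplies a rough starting point.

**Lemma 3.3.** *Let $\rho q\to\infty$. From $d$ and a fixed $q\times q$ principal submatrix of $A$, one can compute in polynomial time labels $h^0$ for its nodes and a matrix $\hat P$ such that, after renaming labels, $h^0$ makes $o_P(q)$ errors and $\hat P/\rho\to B_0$ in probability.*

For a set $W$ with tentative labels $h$, define the scores
$$L_k(v)=\sum_{u\in W\setminus\{v\}}\big[A_{uv}\log\hat P_{kh_u}+(1-A_{uv})\log(1-\hat P_{kh_u})\big].$$
To *classify $v$ against $(W,h)$* is to choose a label with the largest score. Put
$$\hat R^m_{kl}(s)=\max_{0\le t\le1}\Big\{\sum_jm_j\psi_1(t;\hat P_{kj},\hat P_{lj})-ts\Big\}.$$
Since $\psi_1(t;\rho x,\rho y)=\rho\psi_\rho(t;x,y)$, the convergence $\hat P/\rho\to B_0$ implies, uniformly in $|m|\le n'$ and $\tau\ge0$,
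$$\hat R^m_{kl}(\tau\rho n')=\rho n'\{R_{kl}^{m/n'}(\tau)+o(1)\}.\tag{4}$$

**Lemma 3.4.** *Let $g,W,h,\hat P$ be deterministic, with $|W|\to\infty$, $\hat P/\rho\to B_0$, and $h$ wrong on $o(|W|)$ nodes of $W$. Let $m$ be the vector of $h$-label counts on $W$. Uniformly in $v$, $k\neq l$ and $s\ge0$,*
$$\mathbb P(L_k(v)-L_l(v)\le s)\le e^{-\hat R^m_{kl}(s)+o(\rho|W|)}\quad\text{if }g_v=k,\tag{5}$$
$$\mathbb P(L_k(v)-L_l(v)\ge s)\le e^{-s-\hat R^m_{kl}(s)+o(\rho|W|)}\quad\text{if }g_v=l.\tag{6}$$
*In particular, if $m/|W|\to\nu$, classification against $(W,h)$ errs with probability at most $d\,e^{-\rho|W|(C(\nu)-o(1))}$.*

### 3.2 Main Theorem

**Theorem 3.5.** *Assume (1) and fix $\varepsilon>0$.*

*(i) Every column algorithm with budget $n$, even one that knows $\rho$, $B_0$ and $\nu$, satisfies w.h.p.*
$$p\,\mathrm{Err}\ge\big\lfloor p\,e^{-(\mathcal E+\varepsilon)N}\big\rfloor.$$

*(ii) Suppose $\alpha_0\ne\sum_{k\in F}\nu_k$ for every nonempty $F\subseteq[d]$. For all sufficiently small $\eta>0$, the three-round Algorithm 1 of Section 4.1, which is given only $d$, $n$ and $\eta$, satisfies w.h.p.*
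$$\mathrm{Err}\le e^{-(\mathcal E-\varepsilon)N}.$$

*(iii) For one-round algorithms the optimal exponent is $C(\nu)$. That is, with $C(\nu)$ in place of $\mathcal E$, all of them satisfy the bound in (i), and one satisfies the bound in (ii).*

Part (iii) is the expected analogue of the full-matrix theory, and it gives the limit of the sampling scheme in [6]. Parts (i) and (ii) give the limit of the column budget itself.

The three cases of (2) have a simple interpretation. The budget allows a fraction of about $e^{-\beta N}$ of the nodes to be postponed and read. If $\beta>C^*$, the ambiguous nodes are too numerous for this to help, and only the choice of $w$ matters. If $0<\beta<C^*$, the algorithm can insist on a likelihood margin of nearly $T(\beta)N$. If $\beta=0$, it can read every atypical node. An unread node is then misclassified only when it looks typical of another community, and communities that are read entirely drop out of this comparison. The cap $C(\nu)/\alpha_0$ corresponds to the full-matrix error.

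**Remark 3.6 (On the eigenspace error).** Let $Z$ be the membership matrix and $V$ the eigenvector matrix of $\rho ZB_0Z^\top$. The column space of $V$ is spanned by the normalized community indicators. Normalizing estimated indicators gives $\hat V$ with $\min_O\|\hat VO-V\|_F^2=O(\mathrm{Err})$, where $O$ is orthogonal. Conversely, $k$-means turns any $\hat V$ into labels with $\mathrm{Err}=O(\min_O\|\hat VO-V\|_F^2)$, by fact (c) in Section A.3. Under the hypothesis of (ii), and when $\limsup\mathcal EN/\log p<1$, the optimal eigenspace error is therefore $e^{-(\mathcal E+o(1))N/2}$. The bound in [6] is $O(\sqrt{\log p/N})$.

**Remark 3.7 (On when subsampling costs nothing).** Strict concavity gives $K^*(\alpha_0)\ge\min_{k\ne l}K^\nu_{kl}>C(\nu)$. So in every model considered here, some fraction of the columns strictly below one attains the full-matrix rate $e^{-(C(\nu)+o(1))\rho p}$.

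**Remark 3.8 (On the choice of columns).** For $d=2$ the function $C(w)$ is convex. When $\beta>C^*$ it is therefore optimal to take almost all columns from one community. The gain can be arbitrarily large: if $b_{12}=b_{22}$, then $C^*=C(\nu)/\nu_1$.

The number of rounds in Theorem 3.5(ii) cannot be reduced in general.

**Proposition 3.9.** *Let $d=2$ and $\beta=\alpha_0=0$, and suppose $\min\{K^\nu_{12},K^\nu_{21}\}<\mathcal E$. Then all two-round algorithms satisfy Theorem 3.5(i) with some $\mathcal E_2<\mathcal E$ in place of $\mathcal E$. The supposition holds, for example, if $\rho_0=0$, $b_{11}=b_{22}$ and $\nu_1\ne\nu_2$.*

## 4. Practical Implications

### 4.1 An Optimal Algorithm

---

**Algorithm 1.** Adaptive Column-Sampled Clustering

**Input:** $d$, budget $n$, tolerance $\eta$. Set $q=\lfloor\eta n\rfloor$.

1. *(Round one.)* Read $S_1=\{1,\dots,q\}$ and $S_2=\{q+1,\dots,2q\}$. Let $Q$ be the set of remaining nodes. Obtain $h^0$ and $\hat P$ from $A_{S_1S_1}$ by Lemma 3.3.
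2. Classify each $v\notin S_1$ against $(S_1,h^0)$ to get $h_v$. Classify each $v\in Q$ against $(S_2,h)$ to get $h'_v$. Let $Q_j=\{v\in Q:h_v=j\}$.
3. Consider all $m$ with $|m|\le n-3q$ such that each $m_j\in[0,|Q_j|]$ is a multiple of $q$ or equals $|Q_j|$. Put
$$F(m)=\{j:m_j=|Q_j|\},\qquad \hat R(m,s)=\min_{k\notin F(m),\,l\ne k}\hat R^m_{kl}(s).$$
Choose $m$ and $s\ge0$ to maximize $s+\hat R(m,s)$, subject to
$$s=0\quad\text{or}\quad\hat R(m,s)\ge\log(1/\alpha)+\eta n\max_{k,l}\hat P_{kl}.\tag{7}$$
4. *(Round two.)* Read $m_j$ uniformly chosen nodes of each $Q_j$. Call their union $S_3$.
5. Classify each $v\in Q\setminus S_3$ against $(S_3,h)$. Accept the resulting label $k$ if $k\notin F(m)$ and $L_k(v)-L_l(v)\ge s$ for all $l\ne k$. Otherwise postpone $v$.
6. *(Round three.)* Read the postponed nodes.
7. Classify the read nodes outside $S_1$ against $(Q,h)$, and the nodes of $S_1$ against $(Q,h')$.

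**Return:** the labels accepted in line 5 and those from line 7.

---

If $\hat P$ is undefined or has an entry outside $(0,1)$, or if more than $q$ nodes are postponed, the algorithm stops with arbitrary labels. It therefore never exceeds its budget. The second pilot set $S_2$ makes the reference labels for $S_1$ independent of the edges being scored.

The scores take $O(dpn)$ operations, the same order as the cost stated in [6]. The remaining work is one $q\times q$ spectral clustering and line 3, where the number of candidates $m$ is bounded in terms of $d$ and $\eta$.

### 4.2 Application to Exact Recovery

Exact recovery means $\mathrm{Err}=0$. When the degrees exceed the logarithmic order, a vanishing fraction of the columns suffices, and we can identify the sharp number.

**Corollary 4.1.** *Let $\rho=p^{-\gamma+o(1)}$ with $\gamma\in[0,1]$, $\rho\to\rho_0<1/\bar b$ and $\rho p/\log p\to\infty$. Put*
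$$J(\gamma)=\sup_{w\in\Delta}\min_{k\ne l}\sup_{0<t\le1}\frac{\Psi^w_{kl}(t)}{1-\gamma+\gamma t}.$$
*With $n\sim c\log p/\rho$ columns, exact recovery is achievable w.h.p. if $cJ(\gamma)>1$, and every algorithm fails w.h.p. if $cJ(\gamma)<1$. For one round, the same holds with $C(\nu)$ in place of $J(\gamma)$.*

In the *planted partition model*, $\nu$ is uniform, $b_{kk}=a$, and $b_{kl}=b\neq a$ for $k\ne l$.

**Corollary 4.2.** *Consider the planted partition model with $\rho\to0$ and $\rho p\to\infty$.*

*(a) For every fixed $\alpha\in(0,1)$, the optimal rate in the sense of Theorem 3.5 is*
$$\exp\Big\{-(1+o(1))\frac{\rho p}d\min\big\{\alpha(a-b)\log(a/b),\ (\sqrt a-\sqrt b)^2\big\}\Big\}.$$
*For $\rho=\log p/p$, exact recovery is achievable if the minimum exceeds $d$, and impossible if it is below $d$. For one round, the minimum is replaced by $\alpha(\sqrt a-\sqrt b)^2$.*

*(b) The full-matrix exponent is attained exactly when*
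$$\alpha\ge\alpha^*:=\frac{(\sqrt a-\sqrt b)^2}{(a-b)\log(a/b)}.$$
*Always $\alpha^*\le1/4$, and $\alpha^*\to1/4$ as $a/b\to1$.*

*(c) In Corollary 4.1, the ratio of the adaptive threshold to the one-round threshold tends to $(1+\sqrt{1-\gamma})^2/4$ as $a/b\to1$.*

## 5. Numerical Illustration

The numbers below are evaluations of the formulas. No simulations were run.

| $a/b$ | $\to1$ | $3$ | $10$ | $100$ | $10^4$ |
|---|---|---|---|---|---|
| $\alpha^*$ | $0.250$ | $0.244$ | $0.226$ | $0.178$ | $0.106$ |

The experiments in [6] use $d=3$, $a=0.6$ and $b=0.2$. For this model with $\gamma=1$, exact recovery requires about $28.0\log p/\rho$ Bernoulli-sampled columns, but only $6.8\log p/\rho$ adaptively chosen ones.

At $\rho=0.5$ the one-round threshold is about $44.6\log p$ columns. Experiment 1 of [6] reads between $30.7\log p$ and $32.2\log p$ columns on average. This is consistent with the small nonzero errors reported there, although our thresholds are asymptotic.

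## 6. Conclusion

With a budget of $\alpha p$ adjacency columns, the misclustering rate in [6] can be improved to $\exp\{-(\mathcal E+o(1))\alpha\rho p\}$ and no further. Three rounds suffice, and in general they are necessary. In the sparse planted partition model, the trade-off between cost and error exponent ends once at most a quarter of the columns have been read.

The results assume a fixed number of communities and positive entries of $B_0$. At the finitely many values of $\alpha_0$ excluded in Theorem 3.5(ii), the lower bound holds, but we do not claim that it is attained for every $B_0$.

## Appendix A. Technical Proofs

We use Chernoff's inequality in the following form: a sum of independent $[0,1]$-valued variables with total mean at least $x$ is below $x/2$ with probability at most $e^{-x/8}$. In lower bounds we assume that exactly $n$ columns are read, since extra columns can be ignored. The letters $c,c'$ denote positive constants, except in Section A.9.

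### A.1 Proof of Lemma 3.1

Drop the superscript $m$. Let $\Lambda=\log(f_k/f_l)$ and $\Phi(t)=\sum_j(m_j/n)\psi_\rho(t;b_{kj},b_{lj})$. By smoothness of $\psi$, the difference $\Phi-\Psi_{kl}^{m/n}$ and its derivative tend to zero uniformly, and $\Phi''$ is bounded.

Since $\sum_yf_k^{1-t}f_l^t=e^{-N\Phi(t)}$, the function $\tilde f=f_ke^{-t\Lambda+N\Phi(t)}$ is a probability mass function. Under $\tilde f$, the variable $\Lambda$ has mean $N\Phi'(t)$ and variance $-N\Phi''(t)=O(N)$. Taking $t=0$ proves the second claim.

Now let $t$ maximize $\Phi(t)-t\tau$ on $[0,1]$, and put $X=\Lambda-\tau N$. Then
$$\min\{f_k,e^{\tau N}f_l\}=\tilde f\,e^{-N(\Phi(t)-t\tau)}\min\{e^{tX},e^{-(1-t)X}\}.$$
Optimality of $t$ gives $t\,\tilde{\mathbb E}X\ge0$ and $(1-t)\tilde{\mathbb E}X\le0$. So the last minimum is at least $e^{-|X-\tilde{\mathbb E}X|}$. By Jensen's inequality its $\tilde f$-mean is at least $e^{-O(\sqrt N)}$. Sum over $y$ and multiply by $e^{-\tau N}$. ∎

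### A.2 Proof of Lemma 3.2

Generate $A$ as it is read. Suppose the algorithm requests $u$, and $u$ is the $i$-th requested node with label $j$. Set $A_{uv}=A_{vu}=Y_{v,j,i}$ for each unread $v\ne u$. The other entries of the column are already determined. Given $g$ and the past, these variables are unused and have the required independent laws. The construction therefore reproduces the joint law of the labels and the algorithm's observations.

Condition on the seed, the read columns and $g_S$. Each requested index is a function of the seed and earlier columns. The likelihood of $(g_v)_{v\notin S}$ is therefore proportional to $\prod_{v\notin S}f^m_{g_v}(Y_v(m))$, and these labels are conditionally independent.

For each $\pi$, the events $\{\hat g_v\ne\pi(g_v)\}$, $v\notin S$, are then independent, with probabilities at least $e^m(Y_v(m))$. Apply Chernoff's inequality and sum over $\pi$. ∎

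### A.3 Proof of Lemma 3.3

We use three published facts.

(a) [18, Theorem 2.1] Let $G$ be the adjacency matrix of a $q$-node graph with independent edges, and let $D=q\max\mathbb EG_{uv}$. With probability at least $1-1/q$, deleting the edges at any set of at most $10q/D$ nodes gives $G'$ with $\|G'-\mathbb EG\|_2=O(\sqrt D+\sqrt{D'})$. Here $D'$ is the maximum degree of $G'$.

(b) [19, Lemma 5.1] Let $\Sigma$ be symmetric of rank $d$ with smallest nonzero singular value $\delta$, and let $G'$ be symmetric. Their leading $d$ eigenvectors, ordered by absolute eigenvalue, satisfy $\|\hat V-VO\|_F\le2\sqrt{2d}\,\|G'-\Sigma\|_2/\delta$ for some orthogonal $O$.

(c) [19, Lemma 5.3] Let $X$ have $d$ distinct rows, at mutual distances at least $r$. A $(1+\kappa)$-approximate $k$-means solution for the rows of $\hat X$ misclusters at most $(16+8\kappa)\|\hat X-X\|_F^2/r^2$ rows, provided this number is below the smallest cluster size.

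Let $G$ be the given submatrix. Condition on its labels, whose proportions tend to $\nu$ in probability. Then $D=q\rho\bar b\to\infty$, and the average degree $\bar D$ has order $D$ w.h.p.

Delete the edges at all nodes of degree above $\bar D^{3/2}$. Each degree exceeds $2D$ with probability at most $e^{-D/3}$, so at most $10q/D$ nodes are selected w.h.p. Let $\Sigma=(\rho b_{g_ug_v})$, which differs from $\mathbb EG$ only on the diagonal. Fact (a) gives $\|G'-\Sigma\|_2=O(D^{3/4})$.

Here $\delta\asymp D$, and the distinct rows of $V$ are at distances of order $q^{-1/2}$. By (b) and (c), constant-factor approximate $k$-means gives labels $h^0$ with $O(qD^{-1/2})$ errors.

Let $\hat P_{kl}$ be the average of $G_{uv}$ over pairs with $h^0_u=k$ and $h^0_v=l$. For fixed node sets $I,I'$, Bernstein's inequality gives
$$\mathbb P\Big(\Big|\sum_{u\in I,\,v\in I'}(G_{uv}-\mathbb EG_{uv})\Big|>\rho q^2D^{-1/4}\Big)\le2e^{-cq\sqrt D}.$$
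A union bound over the $4^q$ pairs of sets covers the classes of $h^0$. These classes have size of order $q$ and contain $o(q)$ errors, so $\hat P/\rho\to B_0$ in probability. ∎

### A.4 Proof of Lemma 3.4

Let $g_v=k$. Take $u\ne v$ with $h_u=j$, and write $x=\hat P_{kj}$ and $y=\hat P_{lj}$. The factor that $u$ contributes to $\mathbb Ee^{t(L_l-L_k)}$ is
$$\phi(z)=z(y/x)^t+(1-z)\Big(\frac{1-y}{1-x}\Big)^t,\qquad z=\rho b_{kg_u}.$$
Both ratios are bounded away from $0$ and $\infty$, so $\log\phi$ is uniformly Lipschitz on $[0,1]$. Also $\log\phi(x)=-\psi_1(t;x,y)$. We have $|z-x|=o(\rho)$ if $h_u=g_u$, and $|z-x|=O(\rho)$ otherwise. Omitting $u=v$ costs $O(\rho)$. Hence
$$\log\mathbb Ee^{t(L_l-L_k)}\le-\sum_jm_j\psi_1(t;\hat P_{kj},\hat P_{lj})+o(\rho|W|).$$
Markov's inequality gives (5). For (6), exchange $k$ and $l$, use the parameter $1-t$, and note that $\psi_1(1-t;y,x)=\psi_1(t;x,y)$. The last assertion follows from (5) at $s=0$ and from (4). ∎

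### A.5 Proof of Theorem 3.5(i)

Let $\mathcal E_1=\mathcal E$ if $\beta>0$, and $\mathcal E_1=K^*(\alpha_0)$ if $\beta=0$. Steps 1–3 prove the bound with $\mathcal E_1$. Step 4 proves it with $C(\nu)/\alpha_0$.

**Step 1: Reduction to a fixed composition.** We may assume $pe^{-(\mathcal E_1+\varepsilon)N}\ge1$, since otherwise there is nothing to prove. Then $x:=pe^{-(\mathcal E_1+\varepsilon/2)N}\to\infty$.

For deterministic $m$ with $|m|=n$, the variables $e_v=e^m(Y_v(m))$ are i.i.d. Let $\mathcal B_m$ be the event that some set $S$ of composition $m$ has $\sum_{v\notin S}e_v<x$. This event does not involve the algorithm. By Lemma 3.2, it suffices to prove
$$(n+1)^d\max_m\mathbb P(\mathcal B_m)\to0.$$
By compactness, it is enough to prove $\mathbb P(\mathcal B_m)\le e^{-cn}$ eventually, along any subsequence on which $m/n$ converges to some $w\in\Delta$.

**Step 2: The case $\beta>0$.** We first find $\tau\ge0$ and $k\ne l$ such that
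$$R:=R^w_{kl}(\tau)<\beta,\qquad\tau+R\le\mathcal E+\varepsilon/4.$$
If $\beta>C^*$, take $\tau=0$ and a pair attaining $C(w)$. Otherwise take $\tau=T(\beta)+\varepsilon/4$ and a pair with $\Psi^w_{kl}(t)\le\beta+tT(\beta)$ for all $t\in(0,1]$. Then $\Psi^w_{kl}(t)-t\tau<\beta$ at every $t\in[0,1]$, including $t=0$. So $R<\beta$, and the second inequality follows.

Put $\theta=e^{-\tau N}$ and $U_v=\min\{e_v/\theta,1\}$. By (3) and Lemma 3.1, $\mu:=\mathbb EU_v\ge e^{-N(R+o(1))}$. Since $R<\beta$, we have $p\mu/n\to\infty$.

With probability at least $1-e^{-p\mu/8}\ge1-e^{-n}$, we have $\sum_vU_v\ge p\mu/2$. Removing $n$ nodes lowers this sum by at most $n$. On this event, every $S$ of size $n$ therefore satisfies
$$\sum_{v\notin S}e_v\ge\theta(p\mu/2-n)\ge\theta p\mu/4\ge x.$$

**Step 3: The case $\beta=0$.** If $\alpha_0w_j>\nu_j$ for some $j$, a set of composition $m$ exists with probability at most $e^{-cp}$. Otherwise, the definition of $K^*$ provides $k\ne l$ with $\alpha_0w_k<\nu_k$ and $K^w_{kl}\le\mathcal E_1$.

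At the point $Y_v(m)$ we have
$$e_v\ge\nu_{\min}\,\frac{f_k^m}{\bar f^m}\,\min\{1,f^m_l/f^m_k\}.$$
Given $g_v=k$, the ratio $\bar f^m/f_k^m$ has mean one, so it is at most $N$ with probability at least $1-1/N$. Lemma 3.1 then gives $e_v\ge e^{-(\mathcal E_1+\varepsilon/4)N}$ with conditional probability $1-o(1)$.

The number of nodes with $g_v=k$ that satisfy this inequality is thus binomial with parameters $p$ and $\nu_k-o(1)$. Since $m_k/p\to\alpha_0w_k<\nu_k$, it exceeds $m_k+cp$ with probability at least $1-e^{-c'p}$. Every set of composition $m$ then misses at least $cp$ of these nodes, so $\mathcal B_m$ does not occur.

**Step 4: The full-matrix bound.** Let $\alpha_0>0$ and $D=\rho p=N/\alpha$. It suffices to show that, for each $\varepsilon'>0$, any estimator based on all of $A$ makes at least $\lfloor pe^{-(C(\nu)+\varepsilon')D}\rfloor$ errors w.h.p. Such bounds are known [2, 4], and we include a proof of the form needed here. We may assume this number is positive, so $D=O(\log p)$.

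Let $I$ consist of the first $\lceil p/D^2\rceil$ nodes. For pairs in $I$, write $A_{uv}=\xi_{uv}\xi'_{uv}$ with independent $\xi_{uv}\sim\mathrm{Bernoulli}(\rho\bar b)$ and $\xi'_{uv}\sim\mathrm{Bernoulli}(b_{g_ug_v}/\bar b)$. Let $I'\subseteq I$ be the set of isolated nodes of the graph $\xi$. Since $|I|\rho\to0$, we have $|I'|\ge|I|/2$ w.h.p.

Condition on $\xi$ and on the labels outside $I$. Their composition $m$ satisfies $m/p\to\nu$ in probability. The variables $e_v=e^m((A_{uv})_{u\notin I})$, $v\in I'$, are i.i.d. By (3) and Lemma 3.1, applied with $n=p$ and $\tau=0$, their mean is at least $e^{-D(C(\nu)+o(1))}$. Their sum therefore exceeds $pe^{-(C(\nu)+\varepsilon'/2)D}$ w.h.p., and this quantity tends to infinity.

Given $A$, $\xi$ and the labels outside $I'$, the labels in $I'$ are independent with posterior errors $e_v$. Indeed, their entries inside $I$ vanish whatever the labels are. The last paragraph of Section A.2 completes the proof. ∎

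### A.6 Proof of Theorem 3.5(ii)

Rename the labels as in Lemma 3.3. We use each $o_P$ estimate by fixing a deterministic rate at which it holds w.h.p. Whenever Lemma 3.4 is applied, the event that its hypotheses hold is determined by the variables conditioned on. We may assume that $\varepsilon$ is small.

**Step 1: Preliminary labels and read nodes.** Condition on $g$ and $A_{S_1S_1}$. By Lemma 3.4, each $h_v$ is wrong with probability $o(1)$. So $h$ is wrong on an $o_P(1)$ fraction of each of $S_2$ and $Q$, and $|Q_j|/p\to\nu_j(1-2\eta\alpha_0)$ in probability.

Next condition on $g$ and the columns of $S_1$. All entries outside these columns and their rows remain independent. Lemma 3.4 shows that $h'$ is wrong on an $o_P(1)$ fraction of $Q$. It also shows that classifying any $v\notin S_1$ against $(Q,h)$ errs with probability at most
$$d\,e^{-\rho|Q|(C(\nu)-o(1))}\le e^{-(\mathcal E-\varepsilon/2)N}$$
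for small $\eta$. Here we used $\rho|Q|\ge(1-2\eta)N/\alpha$ and $\liminf C(\nu)/\alpha\ge\mathcal E$.

The same bound holds for $v\in S_1$ against $(Q,h')$. To see this, condition instead on $g$, $A_{S_1S_1}$ and the columns of $S_2$. These determine $h'$ and $\hat P$ and do not involve $A_{S_1Q}$.

These decisions are defined for every node, whether or not it is read. By Markov's inequality, w.h.p. at most $\frac12pe^{-(\mathcal E-\varepsilon)N}$ of them are wrong. This bounds the errors in line 7, however the read set was selected.

**Step 2: The value of line 3.** We show that the chosen pair satisfies, w.h.p.,
$$s+\hat R(m,s)\ge(\mathcal E-\varepsilon/2)N.\tag{8}$$

If $\beta\ge C^*$, let $\tau=0$ and let $w$ attain $C^*$. If $\beta<C^*$, let $\tau=\mathcal E-\beta-\varepsilon/4>0$. The definition of $T$ or $K^*$ then provides $w\in\Delta$ with $\alpha_0w\le\nu$ and
$$R^w_{kl}(\tau)>\beta\quad\text{whenever }\alpha_0w_k<\nu_k\text{ and }l\ne k.\tag{9}$$
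In both cases put $F_0=\{j:\alpha_0w_j=\nu_j\}$. The hypothesis on $\alpha_0$ ensures that $\omega:=\sum_{j\notin F_0}w_j>0$.

Consider the candidate
$$m'_j=|Q_j|\quad(j\in F_0),\qquad m'_j=q\big\lfloor(1-\sqrt\eta)w_j/\eta\big\rfloor\quad(j\notin F_0).$$
Then $m'/n$ converges in probability to a vector $w'$, and $w'\to w$ as $\eta\to0$. For small $\eta$ we have $|w'|\le1-\omega\sqrt\eta<1-3\eta$, and $\alpha_0w'_j<\nu_j(1-2\eta\alpha_0)$ for $j\notin F_0$. So w.h.p. $m'$ is admissible and $F(m')=F_0$.

If $\beta\ge C^*$, then by (4) the pair $(m',0)$ has value $N(C(w')+o_P(1))$. This gives (8) for small $\eta$.

If $\beta<C^*$, continuity and (9) give $R^{w'}_{kl}(\tau)>\beta+\eta\bar b$ for $k\notin F_0$, $l\neq k$ and small $\eta$. By (4), the pair $(m',\tau N)$ then satisfies (7) w.h.p. and has value at least $(\tau+\beta)N$. This again gives (8).

**Step 3: The number of postponed nodes.** Write $F=F(m)$. By (7) and (8), $m\neq0$, so $|S_3|\to\infty$. Since $S_3$ is sampled uniformly within the sets $Q_j$, the labels $h$ are wrong on an $o_P(1)$ fraction of it. Lemma 3.4 therefore applies to $(S_3,h)$ after conditioning on $g$, the columns of $S_1$ and the set $S_3$. Note also that $F\ne\emptyset$ implies $n\ge\min_j|Q_j|\ge cp$.

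A node $v\in Q\setminus S_3$ with $g_v\in F$ has $h_v\ne g_v$. There are $o_P(p)$ such nodes, and none if $F=\emptyset$. Their number is thus $o_P(n)$.

By (5), a node with $g_v\notin F$ is postponed with probability at most $d\,e^{-\hat R(m,s)+o(N)}$. There are three cases.

- If $s>0$, this probability is $o(\alpha)$ by (7).
- If $s=0$ and $F\ne\emptyset$, it is $o(1)$ by (8), and $\alpha\ge c$.
- If $s=0$ and $F=\emptyset$, no node is postponed.

In all cases $o_P(n)$ nodes are postponed, which is fewer than $q$ w.h.p.

**Step 4: Errors among accepted labels.** Only labels outside $F$ are accepted. By (6) and (8), a node receives a wrong accepted label with conditional probability at most $d\,e^{-(\mathcal E-\varepsilon/2)N+o(N)}$. By Markov's inequality, w.h.p. there are at most $\frac12pe^{-(\mathcal E-\varepsilon)N}$ such nodes. Adding the errors from Step 1 proves the claim. ∎

### A.7 Proof of Theorem 3.5(iii)

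In one round, $S$ is independent of $(g,A)$, so its composition satisfies $m/n\to\nu$ in probability. Given $S$ and $g_S$, the $p-n\ge cp$ posterior errors outside $S$ are i.i.d. By (3) and Lemma 3.1, their mean is at least $e^{-N(C(\nu)+o(1))}$. Chernoff's inequality and Lemma 3.2 give the lower bound.

For the upper bound, read the first $n$ columns. Run lines 1, 2 and 7 of Algorithm 1, and classify each unread node against $(\{2q+1,\dots,n\},h)$. As in Step 1 of Section A.6, each decision has conditional error probability at most $e^{-N((1-2\eta)C(\nu)-o(1))}$. Apply Markov's inequality with $\eta$ small. ∎

### A.8 Proof of Proposition 3.9

For $\lambda\ge0$ and $z\in\mathbb R_+^2$, put
$$M_{kl}(\lambda,z)=\lambda K^\nu_{kl}+R^z_{kl}(\lambda K^\nu_{kl})=\max_{0\le t\le1}\{(1-t)\lambda K^\nu_{kl}+\Psi^z_{kl}(t)\}.$$
Let $\mathcal E_2$ be the maximum of the continuous function $\min\{M_{12},M_{21}\}$ over $\lambda+|z|=1$.

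If $\Psi^z_{12}\equiv0$, this function equals $\lambda\min\{K^\nu_{12},K^\nu_{21}\}<\mathcal E$. Otherwise strict concavity gives $\max_t\Psi^z_{kl}(t)<K^z_{kl}$. Then $M_{kl}<K_{kl}^{\lambda\nu+z}$ for both orders of $k,l$, and the minimum is again below $K^*(0)=\mathcal E$. By compactness, $\mathcal E_2<\mathcal E$.

Fix the best seed for each $p$, so that the first batch is deterministic. Pass to a subsequence on which its size is $(\lambda+o(1))n$. Let $\mu_v$ be the posterior law of $g_v$ given the columns and labels of that batch. By the second claim of Lemma 3.1, for each order of $k,l$, a fraction at least $\nu_k-o_P(1)$ of the nodes satisfy
$$\mu_v(k)\ge e^{-o(N)},\qquad\mu_v(l)\ge e^{-N(\lambda K^\nu_{kl}+o(1))}.$$
Since $n=o(p)$, w.h.p. at least $cp$ of them stay unread.

Condition also on the labels of the second batch, whose composition we write as $nz$. Choose the order of $k,l$ that minimizes $M_{kl}(\lambda,z)$. The final posterior errors of the unread nodes are conditionally independent. For each node described above, Lemma 3.1 bounds the conditional mean by
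$$\sum_y\min\{\mu_v(k)f_k^{nz}(y),\mu_v(l)f_l^{nz}(y)\}\ge e^{-N(\mathcal E_2+o(1))}.$$
Chernoff's inequality and Lemma 3.2 give the lower bound.

For the example, write $a=b_{11}=b_{22}$ and $b=b_{12}$. Direct differentiation gives, for $w\in\Delta$,
$$K^w_{12}+K^w_{21}=(a-b)\log(a/b),\qquad K^w_{12}-K^w_{21}=(w_1-w_2)\{(a+b)\log(a/b)-2(a-b)\}.$$
The last factor is nonzero because $a\ne b$. So only $w=(\frac12,\frac12)$ attains $K^*(0)$. ∎

### A.9 Proof of Corollary 4.1

Here $\alpha_0=0$, $N\sim c\log p$ and $\beta=(1-\gamma)/c$. By Theorem 3.5, exact recovery is achievable if $c\mathcal E>1$ and fails w.h.p. if $c\mathcal E<1$. Write $J=J(\gamma)$.

If $cJ>1$, there is $w$ such that every pair has $\Psi^w_{kl}(t)>\beta+\gamma t/c$ for some $t\in(0,1]$. Hence $\beta<C^*$ and $T(\beta)>\gamma/c$, so $c\mathcal E>1$.

Now let $cJ<1$. If $\beta>C^*$, then $\mathcal E=C^*\le J$. Otherwise, every $w$ has a pair such that, for all $t$,
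$$\Psi^w_{kl}(t)\le Jt+J(1-\gamma)(1-t)\le Jt+\beta(1-t).$$
Thus $T(\beta)\le J-\beta$, and again $\mathcal E\le J$. The one-round statement follows from Theorem 3.5(iii). ∎

### A.10 Proof of Corollary 4.2

Put $\Gamma=(a-b)\log(a/b)$. In this model $\Psi^w_{kl}(t)=w_k\psi_0(t;a,b)+w_l\psi_0(t;b,a)$. Therefore
$$C(\nu)=\frac{(\sqrt a-\sqrt b)^2}d,\qquad K^\nu_{kl}=\frac\Gamma d,\qquad K^w_{kl}+K^w_{lk}=(w_k+w_l)\Gamma.$$
In particular $K^*(\alpha_0)\ge\Gamma/d$. Apply the inequality $\log x\ge2(x-1)/(x+1)$, valid for $x\ge1$, at $x=\sqrt{\max(a/b,b/a)}$. It gives $\Gamma\ge4(\sqrt a-\sqrt b)^2$, and the ratio of the two sides tends to one as $a/b\to1$.

If $\alpha_0\ge1/2$, these inequalities give $\mathcal E=C(\nu)/\alpha_0$.

If $\alpha_0<1/2$, fewer than $d/2$ coordinates of a feasible $w$ satisfy $\alpha_0w_k=1/d$. Its two smallest coordinates $w_k,w_l$ are therefore not among them, and $w_k+w_l\le2/d$. Hence $\min\{K^w_{kl},K^w_{lk}\}\le\Gamma/d$, so $K^*(\alpha_0)=\Gamma/d$.

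In both cases $\alpha_0\mathcal E=\min\{\alpha_0\Gamma,(\sqrt a-\sqrt b)^2\}/d$. This is continuous in $\alpha_0$, so the values excluded in Theorem 3.5(ii) are handled by using a slightly smaller budget. This proves (a) and (b).

For (c), note that $-\partial_t^2\psi_0(t;a,b)=a^{1-t}b^t\log^2(a/b)$. As $a/b\to1$, it follows that, uniformly in $t$ and $w$,
$$\Psi^w_{kl}(t)=(1+o(1))\,\tfrac b2\log^2(a/b)\,(w_k+w_l)\,t(1-t).$$
The largest possible value of $\min_{k\ne l}(w_k+w_l)$ is $2/d$, attained at $\nu$. Hence
$$\frac{C(\nu)}{J(\gamma)}\to\frac14\inf_{0<t<1}\Big(\frac{1-\gamma}t+\frac1{1-t}\Big)=\frac{(1+\sqrt{1-\gamma})^2}4.\qquad∎$$
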